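# Convergence of One-Step Q(σ): A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic guarantee in reinforcement learning is that tabular control methods find the optimal action values. For one-step $Q(\sigma)$, which blends Sarsa with Expected Sarsa, De Asis et al. (2018) obtained this guarantee from a general stochastic approximation lemma, whose proof contains most of the work. In this paper we give a short, direct proof. Its only probabilistic limit theorem is that a martingale bounded in $L^2$ converges. We add to the error the total noise that is still to come, which leaves a recursion with no noise term. One inequality then shows that the upper limit $L$ of the error satisfies $L\le\gamma L$. No stochastic approximation theorem, auxiliary averaging process, or induction over shrinking bounds is needed. Dividing the error by its running maximum extends the argument to undiscounted tasks in which every policy terminates.

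## The Landscape of Convergence Proofs

The $Q(\sigma)$ algorithm (Sutton and Barto 2018) mixes a sampled next action value with an expected one. De Asis et al. (2018) proved that its one-step form converges when the policy becomes greedy in the limit. Like van Seijen et al. (2009) for Expected Sarsa, they appeal to Lemma 1 of Singh et al. (2000), which extends a theorem of Jaakkola, Jordan, and Singh (1994). A complete proof along this route includes the proofs of those two results.

The usual direct route has three stages (Tsitsiklis 1994; Bertsekas and Tsitsiklis 1996). One bounds the iterates, proves that an auxiliary *running average* of the noise vanishes, and then traps the error inductively in a sequence of shrinking boxes. This scheme remains in use (Chang and Bansal 2026).

There are several streamlined treatments of $Q$-learning. Regehr and Ayoub (2021) combine the *action-replay process* of Watkins and Dayan (1992) with the Robbins–Monro theorem. Kara and Yüksel (2024) avoid a separate boundedness proof when step sizes are reciprocal visit counts, by splitting the error into three processes and repeatedly improving a bound. Closest to our argument is the proof in the survey of Belomestny et al. (2026). It starts from the convergence of the noise series, as we do, and then shows that a second, reweighted noise sum vanishes.

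Our ingredients are also known. Correcting an iterate by a sum of future noise is the *perturbed state* device of stochastic approximation (see Kushner and Yin 2003). The inductive bound on discounted iterates is standard (Gosavi 2006), as is passing to upper limits in a contraction inequality. Singh et al. (2000) treat Sarsa as $Q$-learning with a vanishing error, and Daley and Chan (2022) treat $Q(\sigma)$ as Expected Sarsa with added noise. In this work we combine these ideas so that a single scalar inequality replaces both the running average and the shrinking boxes.

## MDPs and the One-step Update

Consider a Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, and discount factor $\gamma$. A nonterminal state-action pair $x$ has mean reward $r(x)$ and transition probabilities $p(s'|x)$. All action values are zero at terminal states, and $\|\cdot\|$ is the maximum norm. The optimal action-value function $Q^*$ satisfies $Q^*=TQ^*$, where

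$$(TQ)(x)=r(x)+\gamma\sum_{s'}p(s'|x)\max_a Q(s',a).$$

Neither a maximum nor an average increases distances, so

$$\|TQ-Q^*\|\le\gamma\|Q-Q^*\|. \tag{1}$$

Learning starts from any fixed table $Q_0$. The history $\mathcal H_t$ at time $t$ determines the table $Q_t$, the current pair $X_t=(S_t,A_t)$, and the step sizes $\alpha_t(x)$. Given $\mathcal H_t$, the environment draws a reward $R_{t+1}$ with mean $r(X_t)$ and a successor $S'_t\sim p(\cdot|X_t)$. The agent then forms a policy $\pi_t$, which may depend on everything seen so far. We write $\mathcal H_t^+$ for the history at this moment. Given $\mathcal H_t^+$, the agent draws $A'_t\sim\pi_t(\cdot|S'_t)$. Within an episode $X_{t+1}=(S'_t,A'_t)$, although the proofs do not use this.

One-step $Q(\sigma)$ makes the update

$$Q_{t+1}(x)=(1-\alpha_t(x))\,Q_t(x)+\alpha_t(x)\,[R_{t+1}+\gamma U_t], \tag{2}$$

where

$$U_t=\sigma_{t+1}Q_t(S'_t,A'_t)+(1-\sigma_{t+1})V_{t+1},\qquad V_{t+1}=\sum_a\pi_t(a|S'_t)\,Q_t(S'_t,a).$$

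The parameter $\sigma_{t+1}\in[0,1]$ may be any function of $\mathcal H_{t+1}$. In particular, it may depend on the sampled action.

We measure how far the policy is from greedy by the *gap*

$$g_t=\max_s\Big[\max_aQ_t(s,a)-\sum_a\pi_t(a|s)\,Q_t(s,a)\Big].$$

If non-greedy actions have total probability at most $\epsilon_t$ in every state, then $g_t\le2\epsilon_t\|Q_t\|$. A policy that is *greedy in the limit* therefore satisfies

$$\frac{g_t}{1+\|Q_t\|}\to0\quad\text{with probability 1 (w.p. 1)}. \tag{3}$$

We need only (3), which also holds for softmax policies whose temperature tends to zero.

## The Convergence of Q(σ)

The following is Theorem 1 of De Asis et al. (2018). We make explicit the assumption $\gamma<1$, which their proof uses.

**Theorem 1.** *Let $\gamma\in[0,1)$, and suppose that:*

1. *$\mathcal S\times\mathcal A$ is finite.*
2. *For each $x$, we have $\alpha_t(x)\in[0,1]$, with $\alpha_t(x)=0$ unless $x=X_t$, and w.p. 1 both $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$.*
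3. *Every pair is visited infinitely often, and the policy becomes greedy in the sense of (3).*
4. *$|R_{t+1}|\le R_{\max}$ for a constant $R_{\max}$.*

*Then w.p. 1, $Q_t\to Q^*$, and $\pi_t(a|s)\to0$ whenever $a$ is not optimal in $s$.*

The full proof is in the appendix, and two of its features deserve mention here. First, the noise is removed by an identity. Each coordinate of the error obeys a recursion

$$\Delta_{t+1}=(1-\alpha_t)\Delta_t+\alpha_t(b_t+\xi_t),$$

with a bias $b_t$ and a zero-mean noise $\xi_t$. The series $\sum_t\alpha_t\xi_t$ converges, so its tail $e_t$ tends to zero. The shifted error $z_t=\Delta_t+e_t$ obeys the same recursion with $\xi_t$ replaced by $e_t$.

Second, the contraction (1) is used once, at the upper limit of the error. That limit depends on the whole future, but this causes no difficulty, because by then we are working on a single sample path.

## Undiscounted Episodes

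Episodic tasks are often posed with $\gamma=1$, and then conditions 1–4 do not suffice. Take one nonterminal state with two actions, *stay* and *quit*, and zero rewards, so that $Q^*=0$. Start with values 1 for *stay* and 0 for *quit*. Use $\sigma=0$ and reciprocal visit counts as step sizes, and quit with probability $\epsilon_t=1/(t+2)$. Conditions 1–4 hold. However, the value of *stay* tends to $\prod_t(1-\alpha_t(\textit{stay})\,\epsilon_t)$, which is positive because $\sum_t\alpha_t(\textit{stay})\,\epsilon_t<\infty$ by Cauchy–Schwarz.

The customary termination assumption restores convergence.

**Theorem 2.** *Let $\gamma=1$, and suppose that every policy terminates w.p. 1 from every state. Under conditions 1–4, the conclusions of Theorem 1 hold.*

Here the iterates have no obvious bound. Tsitsiklis (1994) and Jaakkola, Jordan, and Singh (1994) meet this difficulty by rescaling, and we borrow that idea. We divide the error by its running maximum and show, by the argument for Theorem 1, that the ratio tends to zero. The ratio equals 1 whenever the maximum increases, so boundedness and convergence follow together.

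## Discussion

The saving comes from the choice of correction. The running average $W_{t+1}=(1-\alpha_t)W_t+\alpha_t\xi_t$ of the classical proofs cancels the noise exactly. But the claim $W_t\to0$ is itself a stochastic approximation theorem, essentially the case $\gamma=0$ of the result being proved. The tail $e_t$ tends to zero by the definition of a convergent series. It leaves behind a vanishing error, which costs nothing, since exploration already produces such an error. Noise, exploration, and the initial table are thus handled by the same inequality.

The proof of Theorem 2 also shows that no work has been passed to the lemma of Singh et al. (2000). Besides the recursion and the step-size conditions, its convergence argument needs two bounds in a weighted maximum norm. The bias must be at most $\beta\|\Delta_t\|_w+o(1)$ with $\beta<1$, and the conditional noise variance at most a constant times $(1+\|\Delta_t\|_w)^2$. These are the hypotheses of that lemma, so the same lines prove it.

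## Conclusions

We have proved the convergence of one-step $Q(\sigma)$, for every way of choosing $\sigma$, from martingale convergence and one change of variable. Sarsa and Expected Sarsa are special cases, and the argument extends to undiscounted tasks in which every policy terminates.

The analysis is tabular and asymptotic, and it suggests two further questions. First, the same correction might shorten proofs for multi-step backups. Second, it might apply to undiscounted tasks in which some policies never terminate but incur unbounded cost.

## Appendix

### Proof of Theorem 1

We use the theorem that a martingale with uniformly bounded second moments converges w.p. 1 (Williams 1991, Section 12.1), through the following standard consequence.

**Lemma 1.** *Let $a_t$ be $\mathcal H_t$-measurable, with $\sum_ta_t^2<\infty$ w.p. 1. Let $\xi_t$ be $\mathcal H_{t+1}$-measurable, with $\mathbb E[\xi_t|\mathcal H_t]=0$ and $\mathbb E[\xi_t^2|\mathcal H_t]\le K$ for a constant $K$. Then $\sum_ta_t\xi_t$ converges w.p. 1.*

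*Proof.* Fix an integer $n$ and replace $a_t$ by $0$ whenever $\sum_{k\le t}a_k^2>n$. The partial sums now form a martingale with second moments at most $Kn$, so they converge w.p. 1. On almost every path, some $n$ leaves all the terms unchanged. ∎

**Step 1: the error recursion.** Let $D_t=\max_aQ_t(S'_t,a)-U_t$. This is a convex combination of the amounts by which $Q_t(S'_t,A'_t)$ and $V_{t+1}$ fall short of the maximum, so it lies between zero and their sum. Given $\mathcal H_t^+$, each amount has mean at most $g_t$. Hence $d_t=\mathbb E[D_t|\mathcal H_t^+]$ lies in $[0,2g_t]$. Define

$$\xi_t=R_{t+1}+\gamma(U_t+d_t)-(TQ_t)(X_t).$$

Since $U_t+D_t=\max_aQ_t(S'_t,a)$, the tower property gives $\mathbb E[\xi_t|\mathcal H_t]=0$. Also $|\xi_t|\le2R_{\max}+4\|Q_t\|$.

Put $\Delta_t=Q_t-Q^*$ and $b_t(x)=(TQ_t)(x)-Q^*(x)-\gamma d_t$. Because $\alpha_t(x)=0$ for $x\ne X_t$, the update (2) says that, for every $x$,

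$$\Delta_{t+1}(x)=(1-\alpha_t(x))\,\Delta_t(x)+\alpha_t(x)\,[b_t(x)+\xi_t]. \tag{4}$$

By (1), $|b_t(x)|\le\gamma\|\Delta_t\|+2g_t$.

**Step 2: boundedness.** Let $B=\max\{\|Q_0\|,\,R_{\max}/(1-\gamma)\}$. If $\|Q_t\|\le B$, then $|R_{t+1}+\gamma U_t|\le B$, and so $\|Q_{t+1}\|\le B$ by (2). Thus $Q_t$ and $\xi_t$ are uniformly bounded.

By (3), condition 2, and Lemma 1, almost every path has $g_t\to0$ and, for all $x$, has $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)\xi_t$ convergent. Fix such a path, and let $L=\limsup_t\|\Delta_t\|<\infty$.

**Step 3: adding the future noise.** Fix $x$, and drop it from $\alpha_t$ and $b_t$. Set

$$e_t=\sum_{k\ge t}\alpha_k\xi_k,\qquad z_t=\Delta_t(x)+e_t.$$

Then $e_t\to0$ and $e_{t+1}=e_t-\alpha_t\xi_t$, so (4) becomes

$$z_{t+1}=(1-\alpha_t)z_t+\alpha_t(b_t+e_t). \tag{5}$$

Take any $c>\gamma L$. From some time $N$ onward $|b_t+e_t|\le c$, and therefore

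$$|z_{t+1}|-c\;\le\;(1-\alpha_t)(|z_t|-c)\;\le\;\cdots\;\le\;(|z_N|-c)\prod_{k=N}^{t}(1-\alpha_k). \tag{6}$$

The product tends to zero because $\sum_k\alpha_k=\infty$. Hence $\limsup_t|\Delta_t(x)|=\limsup_t|z_t|\le c$. This holds for each of the finitely many $x$ and every $c>\gamma L$. So $L\le\gamma L$, which forces $L=0$.

Finally, for every state $s$,

$$\sum_a\pi_t(a|s)\Big[\max_{a'}Q^*(s,a')-Q^*(s,a)\Big]\le g_t+2\|\Delta_t\|\to0.$$

Every term is nonnegative, so the probability of each suboptimal action tends to zero. ∎

**Remark.** The statement printed by De Asis et al. (2018) has $Q_{t+1}$ in the sampled part of the target. Their TD error and their proof have $Q_t$, as in (2). The printed version converges as well. It defines $Q_{t+1}(X_t)$ as the fixed point of a contraction that maps $[-B,B]$ into itself, so the bound in Step 2 persists. Its target then differs from ours by at most $\|Q_{t+1}-Q_t\|\le2B\alpha_t(X_t)$, which tends to zero. Adding this difference to $b_t$ leaves Step 3 unchanged.

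### Proof of Theorem 2

We use one fact from dynamic programming. In a finite undiscounted MDP where every policy terminates w.p. 1, the optimal action values are finite and satisfy $Q^*=TQ^*$ (Bertsekas and Tsitsiklis 1996, Section 2.2). Applying it with all rewards equal to 1 gives weights $w(x)\ge1$, taken to be zero at terminal states, such that

$$\sum_{s'}p(s'|x)\max_aw(s',a)=w(x)-1\le\beta\,w(x),\qquad\beta=1-1/\|w\|<1.$$

Let $\|Q\|_w=\max_x|Q(x)|/w(x)$, the maximum being over nonterminal pairs. Step 1 above is valid for $\gamma=1$, and its expectations exist because $\|Q_t\|\le\|Q_0\|+tR_{\max}$. So (4) holds, and the last display gives

$$|b_t(x)|\le\beta\,w(x)\|\Delta_t\|_w+2g_t.$$

Define

$$M_t=\max\{1,\|\Delta_0\|_w,\dots,\|\Delta_t\|_w\},\qquad L=\limsup_t\frac{\|\Delta_t\|_w}{M_t}\le1.$$

The variable $M_t$ is $\mathcal H_t$-measurable, and $1+\|Q_t\|$ is at most a constant times $M_t$. Hence $g_t/M_t\to0$ w.p. 1, and Lemma 1 applies to the noise $\xi_t/M_t$. Fix a path and a pair $x$ as before, and set

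$$e_t=\sum_{k\ge t}\frac{\alpha_k\xi_k}{M_k},\qquad z_t=\frac{\Delta_t(x)}{M_t}+e_t,\qquad\theta_t=\frac{M_t}{M_{t+1}}\in(0,1].$$

In place of (5), equation (4) now gives

$$z_{t+1}=\theta_t\Big[(1-\alpha_t)z_t+\alpha_t\Big(\frac{b_t}{M_t}+e_t\Big)\Big]+(1-\theta_t)\,e_{t+1}.$$

Take any $c>\beta w(x)L$. Eventually both $|b_t/M_t+e_t|$ and $|e_{t+1}|$ are at most $c$, and then

$$|z_{t+1}|-c\le\theta_t(1-\alpha_t)(|z_t|-c).$$

Iterating as in (6) gives $\limsup_t|\Delta_t(x)|/M_t\le c$. Since $x$ and $c>\beta w(x)L$ were arbitrary, $L\le\beta L$, and so $\|\Delta_t\|_w/M_t\to0$.

This ratio equals 1 whenever $M_t>M_{t-1}$. Therefore $M_t$ is eventually constant, and $\Delta_t\to0$. By (3), $g_t\to0$, and the claim about $\pi_t$ follows as in Theorem 1. ∎
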